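# The limits of tractability in two-settlement power markets under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stochastic two-settlement Nash–Cournot power market of Kannan, Shanbhag and Kim. Their analysis requires the forward price slope at every node to be at least one quarter of the expected spot slope. We determine how far this requirement can be relaxed when costs and deviation penalties are linear-quadratic and every firm's profit remains concave. If it fails at only one node, an exact equilibrium can be computed in polynomial time on any network. If it fails at two nodes, the exact problem is PPAD-complete. This holds for every fixed rational slope ratio in (0, 1/4), even with no congestion, linear costs and one flat deviation charge. With an unbounded number of nodes, approximation to inverse-polynomial accuracy is also PPAD-hard. Both lower bounds come from one construction with scenario-dependent costs, capacities and demand. Its equilibrium forward premia reproduce the fixed points of any piecewise linear circuit that maps a cube into itself.

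## 1 Introduction

A generator that depends on wind must sell in the day-ahead market before it knows what it can deliver. Operators discourage the resulting imbalances through deviation charges. Assessing such rules requires equilibria of models with many firms and scenarios, so it matters which modeling assumptions make those equilibria computable.

Forward trading in a Cournot market was studied by Allaz and Vila [3]. When firms anticipate the spot equilibrium, networked versions lead to equilibrium problems with equilibrium constraints [17]. Kannan, Shanbhag and Kim [10] instead let firms choose forward and spot quantities simultaneously, extending complementarity models such as that of Hobbs [9]. They assume that each forward slope is at least a quarter of the expected spot slope. This makes every profit concave and the equilibrium problem monotone, so that regularization [10] and progressive hedging [16] apply. With intermittent capacity, however, profits can remain concave well below one quarter.

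Existing complexity results do not cover this range. Single-settlement network Cournot games with affine prices reduce to convex optimization [1]. General strongly concave games are hard for PPAD [15], the class [13] that captures the computation of Brouwer fixed points. Chen, Paparas and Yannakakis [4] derive PPAD-hardness from nonmonotonicity in exchange markets. Closest to our setting, Hajiaghayi and Mahdavi [8] prove PPAD-hardness of network Cournot competition just beyond a monotonicity threshold. They use inverse demands of degree at least four and costs that couple individual deliveries. Neither is available in the model of [10].

This paper makes two contributions, both for concave profits and linear-quadratic costs and penalties.

1. The slope condition may be dropped at any one node, and an exact equilibrium is still computable in polynomial time (Theorem 1).
2. It cannot be weakened at two nodes, by any fixed amount, unless all PPAD problems have polynomial-time algorithms. For every rational slope ratio in (0, 1/4), an $N$-node market can represent the fixed points of any piecewise linear circuit mapping $[-1,1]^N$ into itself (Theorem 2). This gives hardness of exact equilibria at two nodes and of approximate equilibria at many nodes (Theorem 3).

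The algorithm adapts the bisection method for rank-one bimatrix games [2]. From Mehta [12] we take the plan of evaluating a circuit inside a parametrized convex problem and closing the loop through a few variables. Geometrically decreasing scales were used to simulate circuits in [7]. The new task is to obtain exact gates and feedback from a common price, plant availability and a deviation charge alone.

Section 2 states the model and Sect. 3 gives the algorithm. Section 4 constructs the hard markets, Sect. 5 interprets them, and Sect. 6 concludes.

## 2 Model

There are $N$ nodes $i$, $J$ firms $j$, and finitely many scenarios $\omega$ with probabilities $\rho^\omega>0$. Firm $j$ chooses forward sales $x_{ij}$, spot sales $s_{ij}^\omega$, generation $y_{ij}^\omega$ and deviations $u_{ij}^\omega,v_{ij}^\omega$. Its strategy set $Z_j$ consists of the nonnegative choices with

$$y_{ij}^\omega\le cap_{ij}^\omega,\qquad s_{ij}^\omega=x_{ij}+u_{ij}^\omega-v_{ij}^\omega,\qquad \sum_i s_{ij}^\omega=\sum_i y_{ij}^\omega .$$

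Let $X_i=\sum_jx_{ij}$ and $S_i^\omega=\sum_js_{ij}^\omega$. The prices and the *forward premium* are

$$p_i^0=a_i^0-b_i^0X_i,\qquad p_i^\omega=a_i^\omega-b_i^\omega S_i^\omega,\qquad \pi_i=p_i^0-\mathbb Ep_i^\omega. \tag{1}$$

Before wheeling fees, firm $j$ earns

$$U_j=\sum_i\Big(p_i^0x_{ij}+\mathbb E\big[p_i^\omega(s_{ij}^\omega-x_{ij})-C_{ij}^\omega(y_{ij}^\omega)-f_{ij,p}^\omega(u_{ij}^\omega)-f_{ij,n}^\omega(v_{ij}^\omega)\big]\Big). \tag{2}$$

Let $Z$ be the set of profiles in $\prod_jZ_j$ that satisfy the line limits $|\sum_iQ_{l,i}\sum_j(s_{ij}^\omega-y_{ij}^\omega)|\le K_l^\omega$, where $Q$ is the matrix of distribution factors. Put $G(z)=(-\nabla_{z_j}U_j)_j=Mz+G(0)$.

**Definition 1** An *equilibrium* is a solution of $\mathrm{VI}(Z,G)$, that is, a point $z\in Z$ with $G(z)^T(z'-z)\ge0$ for all $z'\in Z$.

The KKT system of this problem is the complementarity problem of [10], and the line multipliers determine the wheeling fees. A market is *uncongested* if the line limits are slack throughout $\prod_jZ_j$. The fees then vanish, and with concave profits Definition 1 describes the ordinary Nash equilibria. In such a market, an *$\epsilon$-equilibrium* is a feasible profile at which no firm can gain more than $\epsilon$ by deviating.

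## 3 Analysis

**Assumption 1**

- (B1) The data are rational and listed explicitly, $b_i^0>0$, and spot slopes, capacities and line limits are nonnegative. Every cost and penalty has the form $t\mapsto c't+c''t^2$ with $c',c''\ge0$.
- (B2) Each $U_j$ is concave in $z_j$ on $Z_j$.

The slope condition (A3) of [10] is

$$b_i^0\ge\tfrac14\,\mathbb Eb_i^\omega. \tag{3}$$

If it holds at all nodes, then (B2) holds [10, Lemma 1]. We call a node *subcritical* if (3) fails there.

We first make the feasible set compact. Let $\bar C$ be the largest total capacity in any scenario. Choose $R$ larger than $\bar C$ and than every $(|a_i^0|+\mathbb E|a_i^\omega|+\bar C\,\mathbb Eb_i^\omega)/b_i^0$. Let $\hat Z$ be the subset of $Z$ on which $x\le R$ and $u,v\le2R$. It is a polytope containing $0$, and we write it as $\{z:\Lambda z\ge\nu\}$.

**Lemma 1** *Under* (B1), *any solution of* $\mathrm{VI}(\hat Z,G)$ *yields an equilibrium in polynomial time.*

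*Proof* If $x_{ij}=R$, then $v_{ij}^\omega>0$ for all $\omega$. Lowering $x_{ij}$ and all these $v_{ij}^\omega$ at unit rate is feasible. It raises $U_j$ at rate at least $2b_i^0R-a_i^0+\mathbb Ep_i^\omega>0$, a contradiction. Hence $x<R$ and $|u-v|<R$ componentwise.

If $u_{ij}^\omega$ or $v_{ij}^\omega$ equals $2R$, both are positive and can be lowered together. Both marginal penalties must therefore vanish, so both penalty functions are identically zero. Subtracting the smaller variable from both preserves the solution. After these changes no added constraint is active, so the point solves $\mathrm{VI}(Z,G)$. □

**Lemma 2** *Suppose Assumption 1 holds and no node other than node 1 is subcritical. Let $\gamma=\max\{0,\frac14\mathbb Eb_1^\omega-b_1^0\}$, and define $e$ by $e^Tz=X_1$. Then $M+\gamma ee^T$ is positive semidefinite on the linear span of $Z$.*

*Proof* Define

$$\Phi_i(x,s)=b_i^0x^2-x\,\mathbb E[b_i^\omega s^\omega]+\mathbb E[b_i^\omega(s^\omega)^2]=\big(b_i^0-\tfrac14\mathbb Eb_i^\omega\big)x^2+\mathbb E\big[b_i^\omega(s^\omega-\tfrac x2)^2\big].$$

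Let $h_j\ge0$ be the quadratic part of firm $j$'s expected costs and penalties. Differentiating (2) gives

$$z^TMz=\sum_i\Phi_i(X_i,S_i)+\sum_j\Big(\sum_i\Phi_i(x_{ij},s_{ij})+2h_j(z_j)\Big).$$

The quadratic part of $-U_j$ in $z_j$ is $\sum_i\Phi_i(x_{ij},s_{ij})+h_j(z_j)$. By (B2) it is nonnegative on the span of $Z_j$. Thus the sum over $j$ is nonnegative, while the first sum is at least $-\gamma X_1^2$. □

**Theorem 1** (One subcritical node) *Under Assumption 1 an equilibrium exists, and finding an exact rational equilibrium is in PPAD. If at most one node is subcritical, one can be found in polynomial time.*

*Proof* The solutions of $\mathrm{VI}(\hat Z,G)$ are the fixed points of $z\mapsto\mathrm{Proj}_{\hat Z}(z-G(z))$. Existence follows from Brouwer's theorem and Lemma 1.

This map is computable in polynomial time, because convex quadratic programs can be solved exactly in polynomial time [11]. Its Lipschitz constant is at most $1+\|M\|$. For such maps, finding a point $z$ within $\epsilon$ of its image $z'$, with $\epsilon$ given in binary, is in PPAD [5].

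Let $I$ be the set of constraints active at $z'$. Consider the linear program that minimizes $\|G(z'')-\Lambda_I^T\lambda\|_\infty$ over $\lambda\ge0$ and over $z''\in\hat Z$ with the constraints $I$ tight. Taking $z''=z'$ shows that its value is at most $(1+\|M\|)\epsilon$. Its size is bounded independently of $\epsilon$. Hence its value is zero for a suitable $\epsilon$ of polynomial bit length, and solving it gives an exact solution.

Now assume the setting of Lemma 2. For $t\in[0,JR]$ put $G_t(z)=G(z)+\gamma(e^Tz-t)e$. This map is monotone on $\hat Z$. The solution set $\mathrm{SOL}(t)$ of $\mathrm{VI}(\hat Z,G_t)$ is therefore nonempty and convex [6], and its graph is compact. Its points are given by the zeros of the objective in

$$\min\ z^TG_t(z)-\nu^T\lambda\quad\text{subject to}\quad\Lambda z\ge\nu,\quad\lambda\ge0,\quad G_t(z)=\Lambda^T\lambda. \tag{4}$$

On the feasible set the objective equals $\lambda^T(\Lambda z-\nu)\ge0$. It is convex once $z$ is restricted to the span of $\hat Z$. So we can compute a point of $\mathrm{SOL}(t)$ in polynomial time. By adding the constraint $e^Tz=t$, we can also test membership in
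$$\mathcal T=\{t:t\in e^T\mathrm{SOL}(t)\}.$$
A successful test returns a solution of $\mathrm{VI}(\hat Z,G)$.

Starting from $[0,JR]$, bisection maintains an interval $[t^-,t^+]$ and points $z^\pm\in\mathrm{SOL}(t^\pm)$ with $e^Tz^-\ge t^-$ and $e^Tz^+\le t^+$. Every such interval meets $\mathcal T$. Indeed, it is covered by the two nonempty closed sets on which $\max e^T\mathrm{SOL}(t)\ge t$ and $\min e^T\mathrm{SOL}(t)\le t$. These sets intersect, and a common point lies in $\mathcal T$ by convexity.

The set $\mathcal T$ is the image under $e^T$ of the solution set of $\mathrm{VI}(\hat Z,G)$. Splitting the KKT system by active sets writes $\mathcal T$ as a finite union of closed intervals. Their endpoints are rationals with denominators at most $2^L$, where $L$ is polynomial in the input size. Once $t^+-t^-<2^{-2L}$, the bracket contains at most one rational with such a denominator, and continued fractions find it. Either that number or $t^-$ lies in $\mathcal T$. Test both and apply Lemma 1. □

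## 4 Markets that compute fixed points

Fix a rational $\beta\in(0,1/4)$.

**Definition 2** A market is *$\beta$-simple* if it satisfies Assumption 1, is uncongested, and has the following properties.

- Every spot slope is $1$ and every forward slope is $\beta$.
- Each firm owns one plant, whose cost in each scenario is linear.
- Every penalty function is $f(t)=t$.

A *linear circuit* is an acyclic circuit whose gates compute rational affine combinations or the positive part $[\cdot]_+$. Throughout this section, $F:[-1,1]^N\to[-1,1]^N$ is given by a linear circuit. A family of circuits is *shallow* if its depth is bounded and its constants, its nonzero coefficients and the reciprocals of those coefficients are polynomially bounded in magnitude.

Vectors are indexed by nodes, $\|\cdot\|$ is the Euclidean norm, and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^T/N$. Coordinatewise, let
$$\mathrm{cl}(q)=\max\{-1,\min\{1,q\}\},\qquad \mathrm{sh}(q)=q-\mathrm{cl}(q).$$

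### 4.1 A reduced system

We first design a system of equations, which Sect. 4.4 realizes as a market. Each scenario has a weight $w^\omega>0$, a bias vector $\alpha^\omega$ and a matrix $P^\omega\in\{\mathrm{Id},\Pi\}$. It also has disjoint sets $H^\omega$ of *hedged* firms and $I^\omega$ of *input* firms. All other firms are *out*. The unknowns $\phi,\xi_j,q^\omega\in\mathbb R^N$ satisfy

$$\xi_j=\phi+\sum_{\omega:\,j\in H^\omega}w^\omega\,\mathrm{cl}(q^\omega), \tag{5}$$

$$q^\omega+\sum_{j\in H^\omega}\big(\xi_j+\mathrm{sh}(q^\omega)\big)+P^\omega\sum_{j\in I^\omega}(\xi_j+q^\omega)=\alpha^\omega, \tag{6}$$

$$\phi+\sum_j\xi_j+\sum_\omega w^\omega q^\omega=0. \tag{7}$$

In the market, scenario $\omega$ will have probability $\beta w^\omega$. The vectors $\beta\phi$, $\xi_j$ and $q^\omega$ will be the departures of the premium, forward sales and spot prices from a baseline. An input firm affects $q^\omega$ in (6), but $q^\omega$ is absent from that firm's equation (5). This one-way influence lets us build circuits.

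Let $m$ be the least integer with $m\ge N/\beta^2$ and $4\beta+5\beta/m<1$. In particular $m\ge16$. The firms consist of four groups $\mathcal A_1,\dots,\mathcal A_4$ of $m$ *base firms* each, and a set $\mathcal C$ of *gate firms*. There are five *main* scenarios, given in Table 1. They have zero bias and no input firms.

**Table 1** Main scenarios

| Scenario | $m\,w^\omega$ | Hedged firms |
|---|---|---|
| 1 | $2m+1$ | $\mathcal A_1,\mathcal A_2,\mathcal A_4,\mathcal C$ |
| 2 | $2$ | $\mathcal A_1,\mathcal A_3,\mathcal A_4,\mathcal C$ |
| 3 | $1$ | $\mathcal A_2,\mathcal A_3,\mathcal A_4,\mathcal C$ |
| 4 | $1$ | $\mathcal A_2,\mathcal A_3,\mathcal A_4$ |
| 5 | $2m-1$ | $\mathcal A_3$ |

Put $r=2+4/m$. Let $\sigma_j$ equal $1$ on $\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$, $-1$ on $\mathcal A_4$ and $0$ on $\mathcal C$. With $\omega$ ranging over the main scenarios, the table gives

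$$\sum_{\omega:\,j\in H^\omega}w^\omega=r-\frac{\sigma_j}m,\qquad\sum_{j\in H^\omega}\sigma_j=m,\qquad\sum_j\sigma_j=2m,\qquad\sum_\omega w^\omega=r+2\le5. \tag{8}$$

If there were no other scenarios, then $\phi=r\theta$, $\xi_j=\sigma_j\theta/m$, $q^\omega=-\theta$ would solve (5)–(7) for every $\theta\in[-1,1]^N$. The main scenarios have total probability $4\beta(1+1/m)$, which is why $\beta<1/4$ is needed. The remaining scenarios select the fixed points of $F$ from this cube of solutions.

### 4.2 Rare scenarios as gates

Order the gate firms. Each $k\in\mathcal C$ has its own *rare* scenario, also denoted $k$, with $H^k=\{k\}$. Its inputs are base firms or earlier gate firms. One further rare scenario, the *output*, has one input firm and no hedged firm. Let $W$ be the total weight of the rare scenarios.

For $\theta\in[-1,1]^N$ we define *ideal values*. For base firms, $\hat\xi_j=\sigma_j\theta/m$. For gate firms, recursively, $\hat\xi_k=w^k\mathrm{cl}(\hat q^k)$, where $\hat q^k$ solves

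$$q+|I^k|P^kq+w^k\mathrm{cl}(q)+\mathrm{sh}(q)=\alpha^k-P^k\sum_{j\in I^k}\hat\xi_j. \tag{9}$$

For the output scenario, omit the terms with $\mathrm{cl}$ and $\mathrm{sh}$. The left side of (9) is odd, Lipschitz and strongly monotone with modulus one. In particular, (9) has a unique solution.

**Lemma 3** *In polynomial time one can choose the gate firms, the rare scenarios, an integer $d\ge\max_\omega|I^\omega|$ and a rational $c_0>0$ such that $\|\alpha^\omega\|_\infty\le3$, $W\le W_0:=\min\{1/m,\,1/(18d+20)\}$, and*

$$\sum_{k\in\mathcal C}\hat\xi_k=0,\qquad\sum_{\omega\ \mathrm{rare}}w^\omega\hat q^\omega=c_0\big(\theta-F(\theta)\big)\qquad\text{for all }\theta\in[-1,1]^N. \tag{10}$$

*For a shallow family, $c_0$ and all weights are at least inverse polynomial in the circuit size.*

*Proof* We first compute $\theta-F(\theta)$ by a circuit whose wires carry vectors in $\mathbb R^N$. Its gates are of three kinds:

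1. $z_0+\sum_l\lambda_lz_l$, with a constant vector $z_0$ and scalars $\lambda_l\ne0$;
2. $\Pi z_1$;
3. $[z_1]_+$.

Let $\mathbf e_l$ be the $l$th unit vector. On the cube, $z=[\theta+2\mathbf e_l-\mathbf 1]_+$ equals $(\theta_l+1)\mathbf e_l$, and so $N(z-\Pi z)-\mathbf 1=\theta_l\mathbf 1$. Running the given circuit on these multiples of $\mathbf 1$ yields each $F_l(\theta)\mathbf 1$. Finally,
$$F(\theta)=\sum_l[F_l(\theta)\mathbf 1+2\mathbf e_l-\mathbf 1]_+-\mathbf 1.$$
This conversion preserves shallowness. Let $d$ be the largest fan-in. By propagating bounds, compute $V\ge1$ that bounds all constants and wire values in the maximum norm.

Say that a pair of firms $(j,j')$ *carries* a function $z(\theta)$ at *amplitude* $A>0$ if, throughout the cube,
$$\hat\xi_j=-\hat\xi_{j'}=Az+\kappa\quad\text{and}\quad\|Az\|_\infty\le1,$$
where the *offset* $\kappa$ is constant and $\|\kappa\|_\infty\le1$. A firm of $\mathcal A_1$ and a firm of $\mathcal A_4$ carry $\theta$ at amplitude $1/m$. A pair carrying $z$ also carries $\lambda z$ at amplitude $A/|\lambda|$, after its members are exchanged if $\lambda<0$.

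Suppose disjoint pairs $(j_l,j_l')$ carry $z_1,\dots,z_n$ at a common amplitude $A$, with offsets $\kappa_l$. Add a gate firm $k$ with inputs $j_1',\dots,j_n'$, weight $w\le1$, matrix $P$ and bias $\alpha'-P\sum_l\kappa_l$. Add a twin $k'$ with inputs $j_1,\dots,j_n$, the same $w$ and $P$, and the opposite bias. Then $\hat q^{k'}=-\hat q^k$, and (9) for $k$ reads

$$q+nPq+w\,\mathrm{cl}(q)+\mathrm{sh}(q)=\alpha'+AP\sum_lz_l.$$

Call $g=w/(1+n+w)$ the *gain*. In each of the following cases, assume $\|Az\|_\infty\le1$.

1. For $z=z_0+\sum_lz_l$, take $P=\mathrm{Id}$ and $\alpha'=Az_0$. Then $q=Az/(1+n+w)$, so $\hat\xi_k=gAz$.
2. For $z=\Pi z_1$, take $P=\Pi$ and $\alpha'=0$. Then $q=Az/(2+w)$, so $\hat\xi_k=gAz$.
3. For $z=[z_1]_+$, take $P=\mathrm{Id}$ and $\alpha'=-(2+w)\mathbf 1$. Each coordinate of the left side is increasing and equals $(2+w)q_i$ on $[-1,1]$. Hence $\mathrm{cl}(q)=-\mathbf 1+Az/(2+w)$, so $\hat\xi_k=gAz-w\mathbf 1$.

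In every case $(k,k')$ carries $z$ at amplitude $gA$. Case 1 with $n=1$ and $z_0=0$ makes a fresh copy of any pair, with zero offset.

Fix a small $g_0>0$ and process the vector circuit in order. For each gate, absorb the coefficients $\lambda_l$ into the amplitudes of its inputs, obtaining $A_1,\dots,A_n$. Copy each input to the common amplitude $g_0\min\{1/V,A_1,\dots,A_n\}$. Then apply the appropriate case with gain $g_0$. All gains are at most $g_0$, and all biases have maximum norm at most $3$.

The last pair $(j,j')$ carries $\theta-F(\theta)$ at some amplitude $A$ with some offset $\kappa$. Give the output scenario the input $j'$, matrix $\mathrm{Id}$, bias $-\kappa$ and weight $g_0$. Its ideal price is $A(\theta-F(\theta))/2$. Twins cancel in both sums of (10), which therefore holds with $c_0=g_0A/2$.

The number $n_0$ of rare scenarios is linear in the size of the vector circuit and does not depend on $g_0$. A gain $g\le1/2$ needs weight $(1+n)g/(1-g)\le2(1+d)g$. So $g_0=W_0/(2(1+d)n_0)$ ensures $W\le W_0$.

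Every amplitude is a product of factors $1/m$, $g_0$, $1/V$ and $1/|\lambda_l|$, and the number of factors is at most proportional to the depth. Thus all numbers have polynomial bit length. For a shallow family, all amplitudes and their reciprocals are polynomially bounded, which gives the last claim. □

### 4.3 Solutions of the reduced system

The gate firms also trade in the main scenarios, so they could disturb the signals that they read. The next lemma excludes this, and it also excludes solutions outside the cube.

**Lemma 4** *Suppose that* (5) *holds exactly and that each equation in* (6) *and* (7) *holds up to an error of norm at most $\epsilon$. Then $\theta=\mathrm{cl}(\phi/r)$ satisfies*
$$c_0\|\theta-F(\theta)\|\le6(6J+7)\epsilon.$$
*The exact solutions of* (5)–(7) *are precisely those with $\phi=r\theta$ for a fixed point $\theta$ of $F$, with $q^\omega=-\theta$ in the main scenarios, and with all other unknowns ideal.*

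*Proof* By (8)–(10), each fixed point gives a solution of the stated form.

For the estimate, put $\tau=\phi-r\theta$. If $\tau_i\ne0$ then $\theta_i=\mathrm{sign}\,\tau_i$. Since $F(\theta)$ lies in the cube,

$$\langle\tau,\theta-F(\theta)\rangle\ge0. \tag{11}$$

Take ideal values at this $\theta$, and define

$$E=\max_{\omega\ \mathrm{rare}}\|q^\omega-\hat q^\omega\|,\qquad D=WE+3\epsilon,\qquad\Delta=\sum_{k\in\mathcal C}w^k\mathrm{cl}(q^k).$$

By (10), $\|\Delta\|\le WE$. For main $\omega$ let $\zeta^\omega=\mathrm{cl}(q^\omega)+\theta$. Let $\delta_j$ be the sum of $w^\omega\zeta^\omega$ over the main scenarios in which $j$ is hedged. All gate firms have the same value $\delta_{\mathcal C}$. By (5) and (8),

$$\xi_j=\frac{\sigma_j\theta}m+\tau+\delta_j\quad(j\notin\mathcal C),\qquad\xi_k=\tau+\delta_k+w^k\mathrm{cl}(q^k)\quad(k\in\mathcal C). \tag{12}$$

*Main scenarios.* Let $n_\omega=|H^\omega|$, and put
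$$T_\omega(q)=q+n_\omega\mathrm{sh}(q),\qquad q_*^\omega=-\theta-\frac{n_\omega}{n_\omega+1}\tau.$$
Then $\mathrm{cl}(q_*^\omega)=-\theta$ and $T_\omega(q_*^\omega)=-\theta-n_\omega\tau$. Let $\chi_\omega=1$ if $\mathcal C\subseteq H^\omega$, and $\chi_\omega=0$ otherwise. Substituting (12) in (6) gives

$$\Big\|T_\omega(q^\omega)-T_\omega(q_*^\omega)+\sum_{j\in H^\omega}\delta_j+\chi_\omega\Delta\Big\|\le\epsilon. \tag{13}$$

Since $\zeta^\omega=\mathrm{cl}(q^\omega)-\mathrm{cl}(q_*^\omega)$, we have $\langle T_\omega(q^\omega)-T_\omega(q_*^\omega),\zeta^\omega\rangle\ge\|\zeta^\omega\|^2$. Take the inner product of the vector in (13) with $w^\omega\zeta^\omega$ and sum over the main scenarios:

$$\sum_\omega w^\omega\|\zeta^\omega\|^2+\sum_j\|\delta_j\|^2\le\|\Delta\|\,\|\delta_{\mathcal C}\|+\epsilon\sum_\omega w^\omega\|\zeta^\omega\|.$$

By the Cauchy–Schwarz inequality, the square root of the left side is at most $\|\Delta\|+\sqrt5\,\epsilon\le D$. Since $T_\omega$ does not decrease distances, (13) now yields

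$$\|\delta_j\|\le D,\qquad\|q^\omega-q_*^\omega\|\le(J+1)D. \tag{14}$$

*The premium equation.* Substitute (12) in (7). Replace the main prices by $q_*^\omega$ and the rare prices by $\hat q^\omega$. By (8), the terms $r\theta+2\theta-(r+2)\theta$ cancel. With
$$\Gamma=1+J-\sum_{\omega\ \mathrm{main}}\frac{w^\omega n_\omega}{n_\omega+1}\ge J-4,$$
we obtain from (10) and (14)

$$\|\Gamma\tau+c_0(\theta-F(\theta))\|\le JD+5(J+1)D+2WE+\epsilon\le(6J+7)D. \tag{15}$$

By (11), each of the two vectors on the left separately obeys this bound. As $J\ge64$, it follows that $\|\tau\|\le8D$. Hence $\|\tau+\delta_j\|\le9D$ for all $j$.

*Rare scenarios.* By (12), $\|\xi_j-\hat\xi_j\|$ is at most $9D$ for a base firm and at most $9D+w^jE$ for a gate firm. Subtract (9) from (6), using (12) for the hedged firm if there is one. Strong monotonicity gives

$$E\le9D+(9dD+WE)+\epsilon\le(9d+10)D.$$

Thus $WE\le D/2$, and so $D\le6\epsilon$. The estimate follows from (15). If $\epsilon=0$, then $D=E=0$ and $\tau=0$, so the solution has the stated form. □

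### 4.4 The market

Give scenario $\omega$ the probability $\beta w^\omega$. These probabilities sum to at most $4\beta+5\beta/m<1$. Assign the remainder to an *idle* scenario with zero bias, in which all firms are out. Let $\rho_{\min}$ be the least probability of a non-idle scenario.

Choose any integer $B\ge20J$, and define

$$\bar\pi=2\beta B+1,\qquad\bar x_j=2B+\sum_{\omega:\,j\in H^\omega}w^\omega\in[2B,2B+3].$$

Table 2 gives the capacity and marginal cost of each firm's plant, together with a baseline sale per node.

**Table 2** Generator data

| Role of $j$ in $\omega$ | $cap_j^\omega$ | Marginal cost $c_j^\omega$ | Baseline $\bar s_j^\omega$ |
|---|---|---|---|
| Out | $0$ | $2B$ | $0$ |
| Hedged | $4NB$ | $2B$ | $\bar x_j$ |
| Input, $P^\omega=\mathrm{Id}$ | $4NB$ | $3B+1$ | $\bar x_j-B$ |
| Input, $P^\omega=\Pi$ | $N(\bar x_j-B)$ | $2B$ | $\bar x_j-B$ |

The intercepts are

$$a^\omega=\Big(2B+\sum_j\bar s_j^\omega\Big)\mathbf 1+\alpha^\omega,\qquad a^0=\Big(\bar\pi+2B+\beta\sum_j\bar x_j\Big)\mathbf 1.$$

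Slopes and penalties are as in Definition 2. Place the plants on any connected network whose line limits are too large to bind.

Generation and optimal deviations are determined by $(x,s)$, so we eliminate them. Firm $j$ then chooses $x_j\ge0$ and $s_j^\omega\in Y_j^\omega=\{s\ge0:\mathbf 1^Ts\le cap_j^\omega\}$, and it pays the charge $\|s_j^\omega-x_j\|_1$. Set

$$\phi=(\pi-\bar\pi\mathbf 1)/\beta,\qquad\xi_j=x_j-\bar x_j\mathbf 1,\qquad q^\omega=p^\omega-2B\mathbf 1. \tag{16}$$

**Lemma 5** *This market is $\beta$-simple, and each profit is strongly concave in the firm's own feasible $(x_j,s_j)$. Moreover:*

(a) *The change of variables* (16) *is a bijection between the equilibria and the solutions of* (5)–(7).

(b) *Suppose $\eta:=8J\sqrt{\epsilon/\rho_{\min}}\le1$. From any rational $\epsilon$-equilibrium one can compute in polynomial time a point that satisfies* (5) *exactly and satisfies* (6) *and* (7) *up to errors of norm at most $J^3\eta$.*

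*Proof* See the appendix. □

Lemmas 3, 4 and 5(a) give the following theorem.

**Theorem 2** (Representation of fixed points) *Fix a rational $\beta\in(0,1/4)$. Given a linear circuit for $F:[-1,1]^N\to[-1,1]^N$, one can construct in polynomial time a $\beta$-simple market with $N$ nodes, and rationals $\bar\pi$ and $r>0$, with the following property. The map sending an equilibrium to its normalized premium $(\pi-\bar\pi\mathbf 1)/(\beta r)$ is a bijection onto the fixed points of $F$.*

### 4.5 Lower bounds

We use two published results.

- Finding an exact fixed point of a map $[0,1]^2\to[0,1]^2$, given by a circuit with rational constants, addition, maximum and multiplication by rational constants, is PPAD-hard [12, Theorem 14 of the arXiv version].
- For some constant $\epsilon_0>0$, the following *threshold game* problem is PPAD-hard [14, Theorem 4.7]. Given a directed graph on $N$ vertices and $t\in(0,1)$, find $\psi\in[0,1]^N$ such that $\psi_i\le\epsilon_0$ whenever $\sum_{l\to i}\psi_l>t+\epsilon_0$, and $\psi_i\ge1-\epsilon_0$ whenever $\sum_{l\to i}\psi_l<t-\epsilon_0$.

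**Theorem 3** (Hardness below one quarter) *Fix a rational $\beta\in(0,1/4)$.*

(a) *Finding an exact equilibrium of a $\beta$-simple market with two nodes is PPAD-complete.*

(b) *There is a constant $C=C(\beta)$ such that finding a $J^{-C}$-equilibrium of a $\beta$-simple market with $J$ firms and an unrestricted number of nodes is PPAD-hard. This holds even when all intercepts, marginal costs and capacities are $O(J^2)$ and all probabilities are at least $J^{-C}$.*

*Proof* For (a), membership is part of Theorem 1. For hardness, rescale the square to $[-1,1]^2$, write $\max\{a,b\}=a+[b-a]_+$, and apply Theorem 2.

For (b), given a threshold game, put

$$F_i(\theta)=\mathrm{cl}\Big(\theta_i+t-\sum_{l\to i}\frac{1+\theta_l}2\Big).$$

Since $\mathrm{cl}(a)=[a+1]_+-[a-1]_+-1$, these circuits form a shallow family. Build the market with $B=20J$. Its intercepts, costs and capacities are $O(J^2)$. By Lemma 3, $c_0$ and $\rho_{\min}$ are at least inverse polynomial in $J$. The idle probability is bounded below by a positive constant depending on $\beta$.

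For $C$ large enough, Lemmas 5(b) and 4 therefore turn a $J^{-C}$-equilibrium into a point with $\|\theta-F(\theta)\|\le\epsilon_0$. Let $\psi=(\mathbf 1+\theta)/2$. If $\sum_{l\to i}\psi_l>t+\epsilon_0$, the argument of $\mathrm{cl}$ is below $\theta_i-\epsilon_0$. This forces $F_i(\theta)=-1$, and so $\psi_i\le\epsilon_0/2$. The other case is symmetric. □

## 5 Insights

### 5.1 The set of equilibrium premia

If (3) holds at every node, monotonicity makes the set of equilibrium premia convex. Below one quarter, any finite union of rational polytopes can occur.

**Corollary 1** *Let $\beta\in(0,1/4)$ be rational. Up to scaling and translation, every nonempty finite union of rational polytopes in $[-1,1]^N$ is the set of equilibrium premia of a $\beta$-simple market with $N$ nodes.*

*Proof* For each polytope, sum the positive parts of the violations of its inequalities. Let $\delta(\theta)$ be the least of these sums, and pick a rational point $\theta^0$ in the union. Define
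$$F_i(\theta)=\theta_i-\max\{-\delta(\theta),\min\{\delta(\theta),\theta_i-\theta_i^0\}\}.$$
This lies between $\theta_i$ and $\theta_i^0$, so $F$ maps the cube into itself. Its fixed points are exactly the zeros of $\delta$. Apply Theorem 2. □

### 5.2 The deviation charge

Since $B$ may be arbitrarily large, the charge in Theorems 2 and 3(a) can be an arbitrarily small fraction of every marginal cost. Removing it nevertheless makes these markets easy to solve.

**Proposition 1** *Set the deviation charge to zero in any market of Sect. 4.4. Then the equilibrium sales are unique. The forward sales are the limit of an iteration that solves the scenarios separately and reduces the error by a factor of at least four in each round.*

*Proof* See the appendix. □

### 5.3 Implications for computation

Unless all PPAD problems are solvable in polynomial time, Theorem 3(b) rules out any method that finds $\epsilon$-equilibria of all $\beta$-simple markets with work polynomial in the input size, the magnitude of the data and $1/\epsilon$. This includes any variant of the Tikhonov and proximal schemes of [10] with such a guarantee.

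These are worst-case statements, and the construction uses scenario-dependent costs, capacities and intercepts. The two-node bound concerns exact equilibria. The approximation bound needs many nodes and inverse-polynomial accuracy. We do not prove hardness at a constant relative error.

## 6 Summary

For two-settlement markets with affine prices, linear-quadratic costs and penalties, and concave profits, the one-quarter slope condition can be dropped at one node without losing polynomial-time solvability. At two nodes, replacing one quarter by any smaller positive constant makes exact computation PPAD-complete. The hard markets have no congestion, and they use only linear costs and a uniform charge on deviations.

## Appendix

### Proof of Lemma 5

*Concavity.* A firm has positive capacity with probability at most $\beta(r+1/m+W)\le3\beta$. At each node, the quadratic part of $-U_j$ in the firm's own variables is $\beta x^2+\sum_\omega\rho^\omega((s^\omega)^2-s^\omega x)$, where the sum is over those scenarios. Since $sx\le\frac45s^2+\frac5{16}x^2$, this is at least

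$$\frac\beta{16}x^2+\frac15\sum_\omega\rho^\omega(s^\omega)^2\ge\frac{\rho_{\min}}{16}\Big(x^2+\sum_\omega(s^\omega)^2\Big). \tag{17}$$

The other terms of $-U_j$ are convex. This proves strong concavity and (B2), so the market is $\beta$-simple.

*Optimality conditions.* Consider the conditions

$$\beta x_j=[\pi+\mathbb E\mu_j^\omega+e_j]_+, \tag{18}$$

$$s_j^\omega=\mathrm{Proj}_{Y_j^\omega}\big(x_j+p^\omega-c_j^\omega\mathbf 1-\mu_j^\omega+e_j^\omega\big), \tag{19}$$

where $\mu_j^\omega\in[-1,1]^N$ is a subgradient of $\|\cdot\|_1$ at $s_j^\omega-x_j$. When the errors $e_j,e_j^\omega$ vanish, these are the firms' first-order conditions, and they characterize equilibria.

At an $\epsilon$-equilibrium, (17) places each strategy within $4\sqrt{\epsilon/\rho_{\min}}$ of the firm's best response. Compute all best responses by convex quadratic programming and substitute them simultaneously. The spot prices and premia that each firm faces change by at most $\eta$ per coordinate. So the new profile satisfies (18) and (19) with errors of maximum norm at most $\eta\le1$. We analyze any such profile, including the exact case $\eta=0$.

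*A bound on all solutions.* Write $t_j^\omega=s_j^\omega-\bar s_j^\omega\mathbf 1$. By (1) and the choice of intercepts,

$$q^\omega+\sum_jt_j^\omega=\alpha^\omega. \tag{20}$$

In particular $q^\omega=0$ in the idle scenario. The choice of $a^0$ shows that (7) holds exactly.

Put $\bar\mu_j^\omega=0$ if $j$ is hedged in $\omega$, and $\bar\mu_j^\omega=-\mathbf 1$ otherwise. The baseline quantities satisfy the equalities (18) and (19) with these multipliers, premium $\bar\pi\mathbf 1$, spot prices $2B\mathbf 1$ and no errors.

Let $\Xi=\max_j\|\xi_j\|_\infty$. Fix a scenario and drop its superscript. Projections are firmly nonexpansive, so comparison with the baseline gives
$$\|t_j\|^2\le\langle t_j,q+g_j\rangle,\qquad g_j=\xi_j-(\mu_j-\bar\mu_j)+e_j^\omega,\qquad\|g_j\|_\infty\le\Xi+3.$$
Summing over $j$ and using (20),

$$\langle q-\alpha,q\rangle\le\sum_j\big(\langle t_j,g_j\rangle-\|t_j\|^2\big)\le\frac14\sum_j\|g_j\|^2. \tag{21}$$

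Since $J\ge4N/\beta^2$, it follows that

$$\|q\|\le3\sqrt N+\tfrac12\sqrt{NJ}\,(\Xi+3)\le\tfrac14\beta J(\Xi+4). \tag{22}$$

By (18), $\xi_{ij}=\max\{\phi_i+\omega_{ij},-\bar x_j\}$ for some real numbers $\omega_{ij}$ of magnitude at most $3/\beta$. So every $\xi_{ij}$ is within $3/\beta$ of $\max\{\phi_i,-2B\}$, which has the same sign as $\phi_i$. At a node where $\Xi$ is attained, this gives
$$\Big|\phi_i+\sum_j\xi_{ij}\Big|\ge J(\Xi-6/\beta).$$
By (7), (22) and $\sum_\omega w^\omega\le1/\beta$, the left side is at most $J(\Xi+4)/4$. Therefore

$$\Xi\le9/\beta\le J,\qquad\|q^\omega\|\le3J. \tag{23}$$

*The roles of the firms.* By (23), $x_j>0$. The vector $g=\xi_j+q^\omega-\mu_j^\omega+e_j^\omega$ has maximum norm at most $5J$. Recall that $B\ge20J$.

- If $j$ is out, then $s_j^\omega=0<x_j$. So $\mu_j^\omega=-\mathbf 1$ and $t_j^\omega=0$.
- If $j$ is hedged, the point projected in (19) is $\bar x_j\mathbf 1+g$, which lies in $Y_j^\omega$. Thus $s_j^\omega-x_j+\mu_j^\omega=q^\omega+e_j^\omega$. This forces $\mu_j^\omega=\mathrm{cl}(q^\omega+e_j^\omega)$ and $t_j^\omega=\xi_j+\mathrm{sh}(q^\omega+e_j^\omega)$.
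- If $j$ is an input and $P^\omega=\mathrm{Id}$, the point is $(\bar x_j-B-1)\mathbf 1+g$. It lies in $Y_j^\omega$ and is below $x_j$ in every coordinate. So $\mu_j^\omega=-\mathbf 1$ and $t_j^\omega=\xi_j+q^\omega+e_j^\omega$.
- If $j$ is an input and $P^\omega=\Pi$, the point $\bar x_j\mathbf 1+g$ violates the capacity. Its projection on the capacity half-space is $(\bar x_j-B)\mathbf 1+\Pi g$. This vector is positive, so it is also the projection on $Y_j^\omega$. It is below $x_j$ in every coordinate, so $\mu_j^\omega=-\mathbf 1$ and $t_j^\omega=\Pi(\xi_j+q^\omega+e_j^\omega)$.

Substituting these values in (18) gives (5), with an error of norm at most $\sqrt N(3+1/\beta)\eta\le J\sqrt N\eta$. Substituting them in (20) gives (6), with an error of norm at most $J\sqrt N\eta$. Now redefine each $\xi_j$ by (5). The errors in (6) and (7) become at most $(J+1)J\sqrt N\eta\le J^3\eta$. This proves (b).

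For $\eta=0$, we have shown that every equilibrium solves (5)–(7) and is determined by that solution.

Conversely, take a solution of (5)–(7). By Lemma 4, $\|\xi_j\|_\infty\le1$ and $\sum_j\|\xi_j\|_\infty\le4+W$. By Lemma 4 and (9), every $\|q^\omega\|\le8\sqrt N\le3J$. So (23) holds. Define $s_j^\omega$ and $\mu_j^\omega$ by the four cases above with zero errors. Equations (6) and (7) say that the prices and premia in (16) agree with (1). Equation (5) gives (18), and the same four calculations verify (19) and the subgradient conditions. The profile is therefore an equilibrium, which proves (a). □

### Proof of Proposition 1

Profits remain concave by (17). Equilibria are characterized by (18) and (19) with $\mu=0$ and no errors. By (18), all firms have the same forward vector $x$.

Given $x$, the conditions (19) and (1) for scenario $\omega$ are the optimality conditions of the strongly convex program

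$$\min_{s_j\in Y_j^\omega}\ \tfrac12\Big\|a^\omega-\sum_js_j\Big\|^2+\sum_j\Big(\tfrac12\|s_j\|^2-\langle x-c_j^\omega\mathbf 1,s_j\rangle\Big).$$

Let $p^\omega(x)$ be the resulting price. Comparing two solutions as in (21) gives $\|p^\omega(x)-p^\omega(x')\|\le\frac12\sqrt J\,\|x-x'\|$. Condition (18) is equivalent to

$$x=\frac{[a^0-\mathbb Ep^\omega(x)]_+}{(J+1)\beta}.$$

The right side is a contraction with factor at most $1/(2\beta\sqrt J)\le1/4$. □
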